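# THE PRICE OF OPTIONAL STOPPING IN TREE SPECULATIVE DECODING WITH I.I.D. CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree speculative decoding checks many drafted continuations in one target call, and the size of the tree is often decided while it grows. The recent Solvo framework supports this with an *anytime* guarantee: one verifier is exact at every stopping time of the growth. We determine what that guarantee costs at large budgets, when draft features and target distributions are i.i.d. across prefixes. With a known budget of $B$ nodes, the best lossless scheme emits $\log B/D+O(\log\log B)$ tokens, where $D>0$ is the mean KL divergence between the target and the calibrated draft. We prove that the best anytime scheme with cap $\bar B$ falls short of this optimum, at its worst budget, by
$$\big(2\alpha(\sigma^2/9)^{1/3}D^{-4/3}+o(1)\big)(\log\bar B)^{1/3}$$
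tokens. Here $-\alpha=-2.338\ldots$ is the first zero of the Airy function, and $\sigma^2$ is the variance of the log-likelihood ratio that the drafter cannot observe. More generally, we characterize all continuous loss profiles across budgets that are attainable at this scale. The lower bound covers every drafter and every verifier that reads the target only on the tree. An allocate-then-sample tree attains it.

## 1 INTRODUCTION

A language model normally spends one forward pass on each token. Speculative decoding obtains several tokens from one pass by checking cheap drafts, without changing the output law (Leviathan et al., 2023; Chen et al., 2023). Arranging the drafts as a tree raises the number of accepted tokens. The useful tree size varies with context and load, so recent systems decide at run time when to stop growing (Zhou et al., 2026; Wang & Zhou, 2026).

Stopping after looking at sampled tokens can bias the output. Solvo (Anonymous, 2027) avoids this by committing each slot before sampling its token. Its output law is a martingale along the growth, so the same verifier is exact at every stopping time. We call this property *anytime losslessness*.

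That result leaves open how fast such a decoder can be. Deterministic trees are anytime lossless, but they accept only about $\log B$ divided by a cross-entropy (Pan, 2026). Sampling can replace the cross-entropy by a KL divergence when the verifier spreads its probability over a number of paths chosen for the budget. An anytime verifier cannot make that choice separately for each budget. Whatever probability it gives a branch of a small tree, it must preserve in conditional mean in every larger tree.

We resolve this tension in a model where contexts are i.i.d. across prefixes, the draft is imperfect, and the budget counts target-evaluated nodes. Our contributions, asymptotic in the cap $\bar B$, are as follows:

- **An optimal anytime construction.** We give an allocate-then-sample tree whose path scores follow a *shadow walk*, a copy of the log-likelihood ratio that the drafter can simulate. It attains the leading term $\log B/D$ with error $O((\log\bar B)^{1/3})$ at all budgets $B\le\bar B$ simultaneously.
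- **A matching converse.** No anytime scheme improves the leading constant of this error, even if its drafter has unlimited lookahead in the draft model. The constant is positive whenever the target has full support. Nested trees that need to be exact only at deterministic budgets lose just $O(\log\log B)$, so the cube root is caused by optional stopping.
- **The trade-off between budgets.** A scheme may favor some budgets over others. One integral inequality describes exactly which continuous loss profiles are attainable at the cube-root scale.

## 2 PRELIMINARIES

### 2.1 THE I.I.D. CONTEXT MODEL

Let $\mathcal V$ be a finite vocabulary, and write $u\preceq x$ when $u$ is a prefix of $x$. Each string $u$ has a feature $\phi_u$, such as the draft logits, and a target next-token distribution $P_u$, called its *row*. Features take values in a standard Borel space. We assume that the pairs $(\phi_u,P_u)$ are i.i.d. across strings. Similar models are used by Pankratov & Alistarh (2025) and Pan (2026).

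The *calibrated draft* is $Q_u=\mathbb E[P_u\mid\phi_u]$. Let $p(x)$ and $q(x)$ be the prefix probabilities defined by $P$ and $Q$. Let $p(x\mid y)$ be the probability that $y$, continued by the target, starts with $x$. Along a string $y$, put
$$W_j=(\phi_{y_{<j}},y_j),\qquad \xi_j=\log\frac{P_{y_{<j}}(y_j)}{Q_{y_{<j}}(y_j)},\qquad S_k=\sum_{j=1}^k\xi_j .$$
Along a target-generated string, the pairs $(W_j,\xi_j)$ are i.i.d. Define
$$D=\mathbb E\,\xi_1=\mathbb E\,\mathrm{KL}(P_u\|Q_u),\qquad \sigma^2=\mathbb E\,\mathrm{Var}(\xi_1\mid W_1).$$
We assume $D>0$ throughout. No moment assumption is needed, because $\Pr(\xi_1<-x)\le e^{-x}$ and $\Pr(\xi_1>x)\le|\mathcal V|e^{-x}$. If rows have full support, then $\sigma>0$, since $\sigma=0$ would force $P_u=Q_u$. Logarithms are natural, and implied constants may depend on the model.

### 2.2 SCHEMES AND ANYTIME LOSSLESSNESS

A *scheme with cap $\bar B$* consists of a drafter and a verifier. The drafter sees all features and an independent random seed. It produces prefix-closed sets
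$$\{\varnothing\}=T_1\subseteq T_2\subseteq\dots\subseteq T_{\bar B},\qquad |T_B|\le B .$$
At budget $B$, the verifier sees the features, the seed, fresh randomness, and the rows $(P_u)_{u\in T_B}$. It returns a nonempty string whose proper prefixes lie in $T_B$.

Let $A(B)$ be the expected length of this string, averaged over the model as well. Let $Y^B$ be the string continued forever by the target, as in the completion argument of Sun et al. (2025).

**Definition 2.1.** A scheme is *lossless at $\tau$* if $\Pr(x\preceq Y^\tau\mid\phi,P)=p(x)$ almost surely for every $x$. It is *anytime lossless* if it is lossless at every stopping time $\tau\le\bar B$ of the sequence $(T_B)$.

Let $A^*(B)$ be the supremum of $A(B)$ over schemes that are lossless at the single deterministic budget $B$.

## 3 METHOD

### 3.1 SLOT ALLOCATION FROM A SCORING RULE

**Scoring rules.** A scoring rule of depth $K\ge2$ attaches labels $\lambda_0,\dots,\lambda_{K-1}$ to a path. For each $k$ it specifies:

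- a reference law $\nu_k$ for $\lambda_k$, depending on $(W_{\le k},\lambda_{<k})$;
- a real cost $L_k$, bounded below, depending on $(W_{\le k},\lambda_{\le k})$;
- a probability density $\rho_k$ with respect to $\nu_k$, which may also depend on $\xi_{\le k}$.

The drafter uses $\nu_k$ and $L_k$. Only the verifier uses $\rho_k$.

**Growth.** Set $N=8K^4$ and $L_{-1}=-\log N$. A *vertex* of depth $k$ carries a string $y$ of length $k$ and labels $\lambda_{<k}$. If $k<K$, it receives $M=\lceil\bar Be^{-L_{k-1}}\rceil$ independent *tickets*. Each ticket draws $\lambda_k\sim\nu_k$. If $L_k\le\log\bar B$, the ticket becomes an open slot with probability $e^{L_k-L_{k-1}}/M$. The slot's score is $\exp(-\max_{0\le j\le k}L_j)$.

Start with the root and draw its tickets. A growth step takes an open slot of highest score, samples $t\sim Q_y$, creates the vertex $(yt,\lambda_{\le k})$, and draws its tickets. If no slot is open, the step does nothing. Let $T_B$ be the set of strings present after $B-1$ steps.

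### 3.2 VERIFICATION WITH A RESERVE

The verifier replays the growth while maintaining weights located at strings. The root starts with weight $1-1/K$. A vertex of weight $m$ divides it equally among its tickets, and a vertex of depth $K$ keeps it. There are two kinds of moves.

**Ticket move.** Call a label *usable* if $L_k\le\log\bar B$ and $m\rho_ke^{L_{k-1}-L_k}\le1/N$. Remove the ticket's weight $m/M$, and permanently deposit $(m/M)\int_{\text{unusable}}\rho_k\,d\nu_k$ at $y$. If the ticket became a slot, that slot holds weight $m\rho_ke^{L_{k-1}-L_k}$ at $y$ when its label is usable, and zero otherwise.

**Token move.** For a slot of weight $a$ at $y$, call $t$ *usable* if $Q_y(t)>0$ and $aP_y(t)/Q_y(t)\le1/N$. Remove the slot's weight, and permanently deposit $aP_y(t)$ at $yt$ for each unusable $t$. The new vertex receives $aP_y(t)/Q_y(t)$ when its token $t$ is usable, and zero otherwise.

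If the total weight ever exceeds $1-1/N$, the verifier *freezes* and ignores later moves. A move adds at most $1/N$, so the total never exceeds one. Finally, the verifier selects a string $y$ according to the weights, giving the remaining probability to the root. It returns $y$, followed by a token from $P_y$ if $y\in T_B$.

### 3.3 THE SHADOW RULE

Fix a Lipschitz function $w:[0,1]\to(0,\infty)$ and put
$$n=\frac{\log\bar B}{D},\quad K=\lceil2n\rceil,\quad \ell=\lceil n^{0.8}\rceil,\quad\gamma=n^{0.31},\quad w_k=n^{1/3}w(\min\{k/n,1\}).$$
Let $-\alpha$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $G$ have density proportional to $\mathrm{Ai}(2\alpha x/3-\alpha)^2$ on $x\ge0$, and let $Z$ be an independent standard logistic variable. Write $f_k$ for the density of $w_k(G+n^{-1/30}Z)$. Let $\bar\xi_k$ be $\xi_k$ clipped to $[-\log^2n,\log^2n]$, and let $\mu_W$ be the law of $\bar\xi_1$ given $W_1=W$ along target-generated text.

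**Shadow steps.** The label $\lambda_0$ contains $X_0$, with reference law $f_0$ and density one. For $k\ge1$, the label contains a step $\Delta_k$ with reference law $\mu_{W_k}$ and density
$$\pi_k(\Delta)=\frac{f_{k-1}(X_{k-1}-\bar\xi_k+\Delta)}{\int f_{k-1}(X_{k-1}-\bar\xi_k+\Delta')\,\mu_{W_k}(d\Delta')}.\tag{1}$$
The shadow walk is $\hat S_k=\sum_{j=1}^k\Delta_j$. The verifier also computes
$$X_k=\frac{w_k}{w_{k-1}}(X_{k-1}-\bar\xi_k+\Delta_k),\qquad C_k=X_k+\sum_{j=1}^k\big(\bar\xi_j-\Delta_j+\log\pi_j(\Delta_j)\big).$$

**Offsets.** When $\ell$ divides $k$, the label also contains an integer $U_k\in[-K,K]$, uniform under the reference law. The density $\rho_k$ then has the extra factor $(2K+1)\mathbf 1\{U_k=[C_k]\}$, where $[C_k]$ is a fixed nearest integer in that range. The cost is
$$L_k=\hat S_k+U_{\ell\lfloor k/\ell\rfloor}+\gamma .$$

### 3.4 DISCUSSION

The following intuition is made precise in the appendices. A path with log-likelihood ratio $S_k$ needs about $e^{S_k}$ samples to be covered. To serve all budgets, its cost must therefore stay above $S_k$ and close to it. Following a random walk at distance $w_k$ takes information of order $w_k^{-2}$ per token, and each nat of information multiplies the number of branches by $e$. Over $n$ tokens, a constant distance $v$ thus costs order $v+n/v^2$, which is smallest at $v\asymp n^{1/3}$.

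## 4 THEORETICAL GUARANTEES

### 4.1 LOSSLESSNESS AND ACCEPTANCE LENGTH

The *path law* of a scoring rule draws $(W_k,\xi_k)$ as along target-generated text and draws each label from $\rho_k\nu_k$. Let $d(b)$ be the least $k\ge0$ such that $k=K$, or $L_k>b$, or
$$\max\{S_k,S_{k+1}\}+\sum_{j=0}^k\log\rho_j>L_k.\tag{2}$$

**Lemma 4.1 (From scoring rules to schemes).** For every scoring rule, the scheme of Sections 3.1 and 3.2 is anytime lossless. This holds for arbitrary target rows. In the i.i.d. model, with the expectation taken under the path law,
$$A(B)\ge\mathbb E\,d\big(\log B-\log(8K^6)\big)-3\qquad(1\le B\le\bar B).$$

**Proposition 4.2 (Deterministic budgets).** In the i.i.d. model,
$$\frac{\log B}{D}-O(\log\log3B)\le A^*(B)\le\frac{\log B}{D}+O(1).$$
A single nested scheme attains the lower bound at all $B$ while being lossless at every deterministic $B$.

### 4.2 THE PRICE OF OPTIONAL STOPPING

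Keep $n=\log\bar B/D$ and define
$$c=\tfrac{8}{27}\,\alpha^3\sigma^2 .$$
A continuous function $r:[0,1]\to[0,\infty)$ is an *attainable loss profile* if there are anytime lossless schemes, one for each cap, such that as $\bar B\to\infty$,
$$A^*(B)-A(B)\le\Big(r\Big(\frac{\log B}{\log\bar B}\Big)+o(1)\Big)\frac{n^{1/3}}{D}\quad\text{uniformly in }1\le B\le\bar B.\tag{3}$$

**Theorem 4.3 (Attainable profiles).** In the i.i.d. model with $D>0$, a continuous $r\ge0$ is attainable if and only if, for every $\varepsilon>0$, some Lipschitz $w:[0,1]\to(0,\infty)$ satisfies
$$w(t)+c\int_0^t\frac{du}{w(u)^2}\le r(t)+\varepsilon\qquad(0\le t\le1).\tag{4}$$
The condition is necessary even if (3) holds only along an unbounded sequence of caps.

Appendix B proves sufficiency using the shadow rule. Appendix C proves necessity.

**Corollary 4.4 (Minimax price).** In the same model, with the infimum over anytime lossless schemes with cap $\bar B$,
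$$\inf\ \max_{B\le\bar B}\big(A^*(B)-A(B)\big)=\Big(\frac{2\alpha\,\sigma^{2/3}}{9^{1/3}D^{4/3}}+o(1)\Big)(\log\bar B)^{1/3}.$$

*Proof.* It suffices to show that the least constant profile satisfying (4) for all $\varepsilon$ is $(3c)^{1/3}$. For $w(t)=(3c(1-t)+\varepsilon^3)^{1/3}$, the left side of (4) equals $w(0)\le(3c)^{1/3}+\varepsilon$. Conversely, suppose (4) holds with constant $r$, and set $z(t)=r+\varepsilon-c\int_0^tw^{-2}$. Then $z\ge w>0$, so $(z^3)'=-3cz^2/w^2\le-3c$. Hence $(r+\varepsilon)^3\ge3c$. □

### 4.3 CONNECTION TO SOLVO

Solvo knows the size of its next child group before sampling it. Its last stage with at most $B$ nodes is therefore a stopping time. Taking that stage as $T_B$, its losslessness theorem makes Solvo an anytime lossless scheme. In our model, the lower bound thus applies to Solvo and to every redesign of its scores, proposals or verifier that keeps the guarantee.

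Our construction also fixes each slot's score before sampling its token, and never removes a node. Among anytime schemes, the allocate-then-sample restriction therefore costs nothing at the precision of Theorem 4.3. We do not claim that Solvo's particular scores and child groups are optimal.

## 5 RELATED WORK

**Lossless adaptive trees.** Block verification (Sun et al., 2025) and UniVer (Weng et al., 2026) carry likelihood ratios across positions. RheoSampling (Hu et al., 2026), TreeSpark (Zhou et al., 2026) and Solvo prove exactness for adaptively shaped sampled trees. Our martingale formulation comes from Solvo. Deriving a martingale from validity at all stopping times parallels anytime-valid inference (Ramdas et al., 2020).

**Limits on acceptance.** Pankratov & Alistarh (2025) obtain an entropy rate for deterministic trees. Pan (2026) obtains a cross-entropy rate for top-prefix trees and for sampled lists verified token by token. Kobus & Gündüz (2025) relate drafting to channel simulation, where KL rates and logarithmic redundancy are known (Harsha et al., 2010; Sriramu & Wagner, 2024). Proposition 4.2 is a benchmark of that familiar kind. The new result is Theorem 4.3.

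**Techniques.** Our weights use splitting and Russian roulette (Kahn & Harris, 1951). The shadow walk has a reversibility property like that of Burke (1956). The converse is a nonanticipative rate–distortion argument (Gorbunov & Pinsker, 1973). It uses versions of de Bruijn's identity (Stam, 1959) and of the Wasserstein continuity of entropy (Polyanskiy & Wu, 2016). The Airy minimizer of Fisher information on a half-line is classical (Frieden, 1988). The differential equation in Corollary 4.4 also arises, with another constant, for branching random walks (Fang & Zeitouni, 2010).

## 6 CONCLUSION

For i.i.d. contexts, exactness under optional stopping preserves the optimal leading term of tree speculative decoding. When $\sigma>0$, it changes the worst-case correction from $O(\log\log\bar B)$ to an explicit multiple of $(\log\bar B)^{1/3}$. Allocate-then-sample trees attain every trade-off between budgets that is possible at this scale.

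## A ANALYTIC TOOLS

Write $h$ for differential entropy and $J=\int(g')^2/g$ for the Fisher information of a density $g$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means that the failure probability is smaller than every power of $1/n$. Such exceptional events contribute $o(1)$ to expectations of variables with polynomially bounded second moments.

Lorden's inequality (1970) bounds the mean overshoot of $(S_k)$ over any level $b\ge0$ by $\mathbb E(\xi_1)_+^2/D$. By Wald's identity, the first passage above $b$ has mean between $b/D$ and $b/D+O(1)$. Since $\sum_k\Pr(S_k\le0)<\infty$, it follows that for all real $b$,
$$\mathbb E\,\#\{k\ge0:S_k\le b\}\le b_+/D+O(1).\tag{5}$$

**Lemma A.1.** Let $V,V'$ be integrable, let $Z$ be an independent standard logistic variable, and let $U=V+sZ$ with $s>0$.

1. $|h(V+sZ)-h(V'+sZ)|\le\mathbb E|V-V'|/s$.
2. If $\eta$ is centered, independent of $(V,Z)$, and has variance $v$, then for an absolute constant $C$,
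$$\frac v2J(U+\eta)-C\frac{\mathbb E|\eta|^3}{s^3}\le h(U+\eta)-h(U)\le\frac v2J(U)+C\frac{\mathbb E|\eta|^3}{s^3}.$$
3. For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all $\beta>0$,
$$J(U)\ge4\beta^2\big(\alpha-\delta-\beta\,\mathbb EU_+-C_\delta\,\beta\,\mathbb EU_-\big).$$
4. The variable $G$ of Section 3.3 has mean $1$ and $J(G)=16\alpha^3/27$.

*Proof.* The first three derivatives of the logistic density are bounded by constant multiples of that density, with constant one for the first. These bounds survive convolution. Every smoothed density $g$ in parts 1–3 therefore has $|(\log g)'|\le1/s$, $|(\log g)'''|=O(s^{-3})$, and $J=-\int g\,(\log g)''$.

(1) Let $g$ be the density of $U$. Gibbs' inequality gives $h(V'+sZ)\le-\mathbb E\log g(V'+sZ)\le h(U)+\mathbb E|V-V'|/s$. Exchange $V$ and $V'$ for the other direction.

(2) With the same $g$, we have $h(U+\eta)\le-\mathbb E\log g(U+\eta)$. Taylor expansion about $U$ gives the upper bound, since the linear term has mean zero. Now let $g$ be the density of $U+\eta$. Then
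$$h(U+\eta)-h(U)\ge\mathbb E[\log g(U)-\log g(U+\eta)]=-\tfrac v2\,\mathbb E(\log g)''(U)+O(\mathbb E|\eta|^3/s^3).$$
Replacing $U$ by $U+\eta$ in the second derivative costs $O(v\,\mathbb E|\eta|/s^3)$, and $v\,\mathbb E|\eta|\le\mathbb E|\eta|^3$.

(3) Choose a smooth positive $\chi$ equal to $\mathrm{Ai}(x-\alpha+\delta)$ for $x\ge0$ and to $e^x$ for $x\le-1$. The equation $\mathrm{Ai}''(u)=u\,\mathrm{Ai}(u)$ gives
$$-\chi''(x)/\chi(x)\ge\alpha-\delta-x_+-C_\delta x_- .$$
Put $\psi(x)=2\beta\chi'(\beta x)/\chi(\beta x)$. Both $\psi^2$ and $\psi'$ grow at most linearly. With $g$ the density of $U$, expanding $\int g\,(g'/g-\psi)^2\ge0$ and integrating by parts yields
$$J(U)\ge-\mathbb E[2\psi'(U)+\psi(U)^2]=-4\beta^2\,\mathbb E[(\chi''/\chi)(\beta U)].$$

(4) Antiderivatives of $\mathrm{Ai}^2$ and $u\,\mathrm{Ai}^2$ are $u\,\mathrm{Ai}^2-\mathrm{Ai}'^2$ and $(u^2\mathrm{Ai}^2-u\,\mathrm{Ai}'^2+\mathrm{Ai}\,\mathrm{Ai}')/3$. Also $\int_{-\alpha}^\infty\mathrm{Ai}'^2=-\int_{-\alpha}^\infty u\,\mathrm{Ai}^2$. The density proportional to $\mathrm{Ai}^2$ on $[-\alpha,\infty)$ thus has mean $-\alpha/3$ and Fisher information $4\alpha/3$. Shift by $\alpha$ and divide by $2\alpha/3$. □

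## B PROOFS FOR THE CONSTRUCTION

### B.1 Proof of Lemma 4.1

**Losslessness.** Fix all features and rows. The number of moves is bounded, because costs are bounded below. For a string $x$, consider $\sum a\,p(x\mid y)$, summed over all weights $a$ with their locations $y$.

A ticket move preserves the conditional mean of this sum, since the new slot has expected weight $(m/M)\int_{\text{usable}}\rho_k\,d\nu_k$. A token move places expected weight $aP_y(t)$ at each $yt$. It preserves the mean because $\sum_tP_y(t)\,p(x\mid yt)=p(x\mid y)$.

The sum is therefore a martingale, with or without freezing. Taking $x=\varnothing$, so is the total weight $\Sigma$. Given the growth history, the completed output starts with $x$ with probability
$$\sum a\,p(x\mid y)+(1-\Sigma)\,p(x).$$
This martingale starts at $p(x)$. Optional stopping proves anytime losslessness.

**Freezing is rare.** Run the moves without freezing. Each move creates at most one random weight, which is at most $1/N$. At each depth, the slot weights created have expected sum at most one, and so do the vertex weights. Hence $\mathrm{Var}\,\Sigma\le2K/N$ at all times. Doob's maximal inequality gives
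$$\Pr(\text{freeze})\le\frac{2K/N}{(1/K-1/N)^2}\le\frac1K .$$

**Length.** Let $b=\log B-\log(K^2N)$. On costs at most $b$, the expected counting measure of depth-$k$ slots with string $y$ is
$$Ne^{L_k}\,q(y)\prod_{j\le k}\nu_j(d\lambda_j).\tag{6}$$
The expected number of slots with score at least $e^{-b}$ is thus at most $KNe^b=B/K$. These slots are filled before all others. Let $j_b$ be the move at which they have all been filled and the resulting tickets drawn. Let $j_B$ be the last move at budget $B$. Markov's inequality gives $\Pr(j_b>j_B)\le1/K$.

Let $\Phi=\sum a|y|$. A ticket move preserves its conditional mean, and a token move increases that mean by the slot's weight. Without freezing, $\mathbb E\Phi_{j_b}$ is therefore the expected sum of the weights given to slots of score at least $e^{-b}$.

A depth-$k$ slot whose ancestral labels and tokens are all usable has weight
$$(1-1/K)\,N^{-1}e^{S_k-L_k}\prod_{j\le k}\rho_j .$$
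All of them are usable if (2) fails at depths $0,\dots,k$. Multiply this weight by (6), sum over $y$ and $k$, and average over the model. The product is $1-1/K$ times the path law, so
$$\mathbb E\Phi_{j_b}\ge(1-1/K)\sum_{k<K}\Pr(d(b)>k)\ge\mathbb E\,d(b)-1 .$$

We have $\Phi\le K\Sigma$, and $\Sigma\le1$ at the moment of freezing. By optional stopping, the event of freezing by move $j_b$ contributes at most $K\Pr(\text{freeze})\le1$ to $\mathbb E\Phi_{j_b}$. The frozen process $\Phi^{\rm fr}$ is a submartingale bounded by $K$. Hence
$$A(B)\ge\mathbb E\Phi^{\rm fr}_{j_B\wedge j_b}\ge\mathbb E\Phi^{\rm fr}_{j_b}-1\ge\mathbb E\,d(b)-3.\qquad\square$$

### B.2 Proof of Proposition 4.2

Given the features, any drafted tree $T$ is independent of the rows, and $\mathbb E[p(u)\mid\phi]=q(u)$. If $|T|\le e^b$, Markov's inequality gives
$$\mathbb E\,\#\{u\in T:p(u)>e^bq(u)\}\le1.\tag{7}$$
The output length is at most the number of prefixes of $Y^B$ in $T_B$. Split these prefixes according to whether $S_k\le\log B$, and apply (5) and (7). This proves the upper bound.

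For the lower bound, take trivial labels, $K=\lceil2\log B/D\rceil+2$, and constant cost $b=\log B-\log(8K^6)$. The claim is trivial if $b<0$. Otherwise, $d(b)$ is one less than the first passage time above $b$, truncated at $K$. A Chernoff bound shows that truncation costs $O(1)$ in expectation. Apply Lemma 4.1.

For a nested scheme, draw such trees independently for budgets $1,2,4,\dots$. Let $T_B$ be the union of the root and those trees with budget at most $B/2$, and verify only the one with the largest budget. □

### B.3 Proof of Theorem 4.3: Sufficiency

Fix $w$ satisfying (4), and work under the path law of the shadow rule.

**Step 1: the shadow is a random walk.** We claim that the pairs $(W_j,\Delta_j)_{j\le k}$ are i.i.d. copies of $(W_1,\bar\xi_1)$, and that $X_k$ is independent of them with density $f_k$.

Assume this for $k-1$. Given the earlier pairs and $W_k$, the pair $(X_{k-1},\bar\xi_k)$ has law $f_{k-1}\otimes\mu_{W_k}$. Equation (1) is the conditional density of its second coordinate given the difference $X_{k-1}-\bar\xi_k$. Resampling from a conditional law preserves the joint law. So $(X_{k-1}-\bar\xi_k+\Delta_k,\Delta_k)$ has the same product law, and rescaling proves the claim.

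**Step 2: the mean offset.** The denominator of (1) is the density of $X_{k-1}-\bar\xi_k$ given $W_k$. By Step 1,
$$\mathbb E\log\pi_k(\Delta_k)=h(X_{k-1}-\bar\xi_k\mid W_k)-h(X_{k-1}).$$
Apply Lemma A.1(2) with $s=w_{k-1}n^{-1/30}\asymp n^{0.3}$. Clipping does not increase conditional variance, and convolution does not increase Fisher information. By Lemma A.1(4), the right side is at most $c/w_{k-1}^2+O(n^{-0.9})$. Thus, uniformly for $k\le n$,
$$\mathbb EC_k\le w_k+c\sum_{j<k}w_j^{-2}+O(n^{0.1})\le\big(r(k/n)+\varepsilon+o(1)\big)n^{1/3}.\tag{8}$$

**Step 3: fluctuations.** With high probability, no $\xi_k$ with $k\le K$ is clipped, and for all $0\le j\le k\le K$:

- (a) $-\tilde O(n^{0.3})\le X_k\le\tilde O(n^{1/3})$;
- (b) $|\hat S_k-\hat S_j-(k-j)D|=\tilde O(\sqrt{k-j})$;
- (c) $|C_k-C_j|=\tilde O\big((k-j)n^{-0.6}+\sqrt{k-j}\,n^{-0.3}\big)$.

Parts (a) and (b) follow from Step 1, the tails of $G$ and $Z$, and Hoeffding's inequality. For (c), write
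$$C_k-C_{k-1}=(1-w_{k-1}/w_k)X_k+\log\pi_k(\Delta_k).$$
The first term is $\tilde O(n^{-2/3})$ by (a). Since $\log f_{k-1}$ is $O(n^{-0.3})$-Lipschitz, $|\log\pi_k|=\tilde O(n^{-0.3})$. The conditional mean of $\log\pi_k(\Delta_k)$ lies between $0$ and $\int(\pi_k-1)^2d\mu_{W_k}=\tilde O(n^{-0.6})$. Azuma's inequality gives (c).

In particular, $|C_k|=\tilde O(n^{0.4})$, and $C_k$ changes by $\tilde O(n^{0.2})$ over any $2\ell$ steps. The offset labels contribute $\tilde O(n^{0.2})$ to $\sum_j\log\rho_j$. The left side of (2) therefore equals
$$\hat S_k+C_k-X_k+\tilde O(n^{0.2})\le\hat S_k+U_{\ell\lfloor k/\ell\rfloor}+\tilde O(n^{0.3})\le L_k .$$
So (2) never occurs on this event.

**Step 4: first passage.** Fix $0\le b\le\log\bar B$. Put $k_b=\lfloor b/D\rfloor$, $u=C_{k_b}+2\gamma$, and $\hat t(x)=\min\{k\ge0:\hat S_k>x\}$, continuing the walk beyond $K$ if necessary.

On the event of Step 3, we have $L_k<b$ for $k<k_b-\ell$, and $L_k\le\hat S_k+u$ for $|k-k_b|\le\ell$. Also $\hat t(b-u)\le k_b+\ell<K$. Hence $d(b)\ge\hat t(b-u)$.

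Suppose $b-u\ge0$. Overshoots are at most $\log^2n$, so by (b) the difference $z=\hat t(b)-\hat t(b-u)$ satisfies $|Dz-u|=\tilde O(1+\sqrt{|z|})$. Since $|u|=\tilde O(n^{0.4})$,
$$d(b)\ge\hat t(b)-u/D-\tilde O(n^{0.2}).$$
If $b<u$, the same bound holds because (b) gives $\hat t(b)\le u/D+\tilde O(n^{0.2})$. Wald's identity gives $\mathbb E\hat t(b)\ge b/D-o(1)$. Therefore
$$\mathbb E\,d(b)\ge(b-\mathbb EC_{k_b})/D-O(n^{0.31}).$$

Apply Lemma 4.1 with $b=\log B-\log(8K^6)$, together with (8) and Proposition 4.2. This proves (3) for the profile $r+\varepsilon$ when $b\ge0$. When $b<0$, we have $A^*(B)=O(\log n)$ and there is nothing to prove. Finally, let $\varepsilon$ decrease to zero sufficiently slowly with $\bar B$. □

## C PROOF OF THEOREM 4.3: NECESSITY

If $\sigma=0$, the constant function $w=\varepsilon$ satisfies (4). Assume $\sigma>0$, and consider anytime lossless schemes satisfying (3) along an unbounded sequence of caps.

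Let $Y=Y^{\bar B}$ and $\bar b=\lfloor\log\bar B\rfloor$. Define $W_j,\xi_j,S_k$ along $Y$, and write $P_j=P_{Y_{<j}}$. The *entry level* of a string is the least integer $b\in[0,\bar b]$ for which it belongs to $T_{\lfloor e^b\rfloor}$, or $\infty$ if there is none. Let $R_k$ be the entry level of $Y_{\le k}$. This sequence is nondecreasing, with $R_0=0$.

Let $\mathcal W$ consist of all features and $Y_{\le n}$. Given $\mathcal W$, the rows $(P_j)_{j\le n}$ are independent, and the law of $P_j$ depends only on $W_j$.

### C.1 Optional stopping forces causality

For $k\le n$, define the information density at the realized value of $R_{\le k}$:
$$i_k=\log\frac{\Pr(R_{\le k}\mid\mathcal W,P_{\le n})}{\Pr(R_{\le k}\mid\mathcal W)},\qquad i_{-1}=0.$$

**Lemma C.1.** The conditional law of $R_{\le k}$ given $(\mathcal W,P_{\le n})$ depends only on $(\phi,Y_{\le k},P_{\le k})$. Moreover,
$$\mathcal E=\max_{0\le j\le k\le n}\max\{0,\ S_k+i_k-R_k,\ i_j-i_k,\ i_k-i_{k-1}\}$$
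satisfies $\mathbb Ee^{\mathcal E}=n^{O(1)}$, and hence $\mathbb E\mathcal E=O(\log n)$.

*Proof.* Let $H\in\sigma(T_1,\dots,T_B)$. Compare the stopping time equal to $B$ on $H$ and $\bar B$ elsewhere with the constant time $\bar B$. Both are lossless, so
$$\Pr(H,\ y\preceq Y\mid\phi,P)=\Pr(H,\ y\preceq Y^B\mid\phi,P).\tag{9}$$

Fix $z$ of length $k\ge1$. Call a growth event $H$ *good* if, for every $y\succeq z$, the left side of (9) equals $\Gamma_H\,p(y\mid z)$, where $\Gamma_H$ depends neither on $y$ nor on rows at or below $z$.

If $H\in\sigma(T_1,\dots,T_B)$ and $z\notin T_B$ on $H$, then $H$ is good. Indeed, on $H$ the verifier at budget $B$ reads none of those rows, and any output compatible with $y$ is a prefix of $z$.

Now let $H$ be the event that the prefixes of $z$ have entry levels $b_0\le\dots\le b_k$, where necessarily $b_k\ge1$. If $b_k=\infty$, then $H$ is good by the previous paragraph. If $b_k=b<\infty$, let $H'$ be the event that these entry levels, truncated at $b$, equal $b_0,\dots,b_k$. This event is determined at level $b-1$, when $z$ is absent, so it is good. The event $H'\cap\{z\notin T_{\lfloor e^b\rfloor}\}$ is also good. Their difference is $H$, so $H$ is good.

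Let $\bar\Gamma_H$ be the average of $\Gamma_H$ over all rows except those at proper prefixes of $z$. On $\{Y_{\le k}=z\}$,
$$\Pr(R_{\le k}=b_{\le k}\mid\mathcal W,P_{\le n})=\bar\Gamma_H/p(z).$$
This proves the first claim.

Taking $y=z$ shows that $\bar\Gamma_H\le\Pr(H\mid\phi)$. Since $\Pr(Y_{\le k}=z\mid\phi)=q(z)$, at the realized $(z,b_{\le k})$ we have
$$e^{S_k+i_k}\le\frac{\Pr(H\mid\phi)}{\Pr(Y_{\le k}=z,\ R_{\le k}=b_{\le k}\mid\phi)}.$$
Summing over strings and level sequences with $b_k=b$ gives
$$\mathbb E\big[e^{S_k+i_k}\mathbf 1\{R_k=b\}\big]\le\mathbb E|T_{\lfloor e^b\rfloor}|\le e^b .$$
Thus $\mathbb Ee^{S_k+i_k-R_k}\le\bar b+1$. Next, $\mathbb Ee^{i_j-i_k}\le1$, because $e^{i_k-i_j}$ is a conditional likelihood ratio. Finally,
$$\mathbb Ee^{i_k-i_{k-1}}\le\mathbb E\big[1/\Pr(R_k\mid\mathcal W,R_{<k})\big]\le\bar b+2 .$$
Sum these bounds over $j$ and $k$. □

### C.2 The loss pays for distance and information

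Fix $\delta\in(0,1)$, and put $a=n^{3/4}$ and $\zeta=\min\{k:R_k>kD+a\}$. Define
$$g_k=\mathbb E\min\{(R_k-S_k)_+,2a\},\qquad x_k=\mathbb E\big[(R_k-S_k-i_k)_+\mathbf 1\{k<\zeta\}\big],\qquad I_k=\mathbb E\,i_{k\wedge\zeta}.$$

**Lemma C.2.** Uniformly over integer intervals $\mathcal I\subseteq[0,(1-\delta/2)n]$ and over $k\le n$,
$$\sum_{j\in\mathcal I}g_j\le|\mathcal I|\,n^{1/3}\max_{j\in\mathcal I}r(j/n)+o(n^{4/3}),\tag{10}$$
$$x_k+I_k\le g_k+O(\log n).\tag{11}$$
Moreover, $\Pr(\zeta\le(1-\delta)n)=o(1)$.

*Proof.* By (9), the expected number of prefixes of $Y$ in $T_B$ equals that of $Y^B$, and so is at least $A(B)$. Combine this with (3), (5), (7) and Proposition 4.2. Uniformly over real $0\le b\le\bar b$,
$$\mathbb E\,\#\{k:S_k\le b<R_k\}\le\big(r(b/(nD))+o(1)\big)n^{1/3}/D.\tag{12}$$
For $b<0$, the left side is $O(1)$.

With high probability, $|S_k-kD|\le a/2$ for all $k\le n$. Call this event $\mathcal T$. For $\mathcal I=[k_1,k_2]$, integrate (12) over $[k_1D-a,\,k_2D+3a]$. On $\mathcal T$, each $k\in\mathcal I$ contributes at least $\min\{(R_k-S_k)_+,2a\}$. Uniform continuity of $r$ gives (10).

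On $\mathcal T\cap\{\zeta\le(1-\delta)n\}$, monotonicity of $R$ gives $R_k-S_k\ge a/4$ for $\zeta\le k\le\zeta+a/(4D)$. By (10), this event has probability $O(n^{4/3}/a^2)=o(1)$.

For (11), work on $\mathcal T$. If $k<\zeta$, then $R_k-S_k\le2a$ and
$$(R_k-S_k-i_k)_++i_k\le R_k-S_k+\mathcal E .$$
If $k\ge\zeta$, then both
$$i_\zeta\le i_{\zeta-1}+\mathcal E\le2a+2\mathcal E\qquad\text{and}\qquad i_\zeta\le i_k+\mathcal E\le R_k-S_k+2\mathcal E .$$
Take expectations. The complement of $\mathcal T$ is negligible, because $|i_k|\le n\mathcal E$ and $R_k\le\bar b$ for $k<\zeta$. □

### C.3 Staying close requires information

Put $\omega_k=x_k+\delta n^{1/3}$ and $c_\delta=\frac8{27}(1-\delta)(\alpha-\delta)^3\sigma^2$.

**Lemma C.3.** Uniformly for $k\le(1-\delta)n$,
$$I_k\ge c_\delta\sum_{j<k}\omega_j^{-2}-o(n^{1/3}).$$

*Proof.* Let $m=\lceil n^{0.4}\rceil$ and $s=n^{0.3}$, and let $Z$ be an independent standard logistic variable. Define
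$$\mathcal F_k=\sigma(\mathcal W,R_{\le k\wedge\zeta}),\qquad V_k=S_k+i_{k\wedge\zeta},\qquad h_k=h(V_k+sZ\mid\mathcal F_k).$$
We have $0\le h(sZ)\le h_k\le\log(2e\,\mathbb E|V_k+sZ|)=O(\log n)$.

Since $\zeta$ is a stopping time of $R$, the number $I_k$ is the conditional mutual information $I(P_{\le n};R_{\le k\wedge\zeta}\mid\mathcal W)$. It is therefore nonnegative and nondecreasing.

Let $\eta_k$ be $S_{k+m}-S_k$ centered given $\mathcal W$, with conditional variance $v_k$. Unconditionally, $\eta_k$ is a sum of $m$ centered i.i.d. variables with all moments finite, so $\mathbb E|\eta_k|^3=O(m^{3/2})$. By Lemma C.1, given $\mathcal F_k$ it is independent of $V_k$ and keeps its $\mathcal W$-conditional law.

**Entropy balance.** The variable $V'=V_k+S_{k+m}-S_k$ is determined by $\mathcal F_k$ and $P_{\le n}$. The chain rule and data processing give
$$I_{k+m}-I_k\ge h(V'+sZ\mid\mathcal F_k)-h(V'+sZ\mid\mathcal F_{k+m}).$$
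Let $J_k$ be the Fisher information of the law of $V_k+\eta_k+sZ$ given $\mathcal F_k$. By Lemma A.1(2), the first entropy is at least $h_k+\frac12\mathbb E[v_kJ_k]-O(m^{3/2}/s^3)$.

The difference $V_{k+m}-V'$ is a conditional log-likelihood ratio. Its mean is $I_{k+m}-I_k$, and its negative part has mean at most one. By Lemma A.1(1), the second entropy is at most $h_{k+m}+(I_{k+m}-I_k+2)/s$. Hence
$$(1+1/s)(I_{k+m}-I_k)\ge h_k-h_{k+m}+\tfrac12\mathbb E[v_kJ_k]-O(n^{-0.3}).\tag{13}$$

**Fisher information.** The event $E_k=\{k<\zeta,\ v_k\ge(1-\delta)m\sigma^2\}$ belongs to $\mathcal F_k$. By Lemma C.2 and the law of large numbers, its probability is $1-o(1)$, uniformly for $k\le(1-\delta)n$.

On $E_k$, apply Lemma A.1(3) conditionally to $U=R_k-V_k-\eta_k-sZ$. Reflection and translation preserve Fisher information, so $U$ has conditional Fisher information $J_k$. We have $R_k-V_k\ge-\mathcal E$ on $E_k$, and $\mathbb E|\eta_k+sZ|=O(s)$. Thus
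$$\mathbb E[U_+\mathbf 1_{E_k}]\le x_k+O(s),\qquad\mathbb E[U_-\mathbf 1_{E_k}]=O(s).$$
Choose $\beta=2(\alpha-\delta)/(3\omega_k)$, so that $\beta s=o(1)$. Since $J_k\ge0$,
$$\tfrac12\mathbb E[v_kJ_k]\ge2(1-\delta)m\sigma^2\beta^2\big(\alpha-\delta-\beta x_k-o(1)\big)\ge\frac{m\,(c_\delta-o(1))}{\omega_k^2}.$$

Sum (13) over starting indices $0,\dots,k-m$ and divide by $m$. The left side is at most $(1+1/s)I_k$. The entropies telescope to $O(\log n)$, and the remaining errors total $O(n^{0.3})$. Because $\omega_j^{-2}\le\delta^{-2}n^{-2/3}$, the omitted indices contribute $o(1)$ and the $o(1)$ factors contribute $o(n^{1/3})$. The same bound on $\omega_j^{-2}$ covers $k<m$. □

### C.4 Extracting the profile

By (11) and Lemma C.3, uniformly for $k\le(1-\delta)n$,
$$\omega_k+c_\delta\sum_{j<k}\omega_j^{-2}\le g_k+(\delta+o(1))n^{1/3}.\tag{14}$$
Fix an integer $M$. Starting at zero, take consecutive intervals $\mathcal I_0,\dots,\mathcal I_{M-1}$ of $\lfloor(1-\delta)n/M\rfloor$ integers each. Let $\bar w_j\ge\delta$ be the average of $\omega_k/n^{1/3}$ over $\mathcal I_j$. Average (14) over $\mathcal I_j$, and apply (10) and Jensen's inequality:
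$$\bar w_j+\frac{(1-\delta)c_\delta}{M}\sum_{i<j}\bar w_i^{-2}\le\max_{k\in\mathcal I_j}r(k/n)+\delta+o(1).$$

Let $\bar w$ equal $\bar w_j$ on $[j/M,(j+1)/M)$, with the last interval closed. If $\operatorname{osc}_r$ is the modulus of continuity of $r$, then for all $t\in[0,1]$,
$$\bar w(t)+(1-\delta)c_\delta\int_0^t\bar w^{-2}\le r(t)+\operatorname{osc}_r(\delta+1/M)+\delta+\frac{c}{M\delta^2}+o(1).$$
Multiply by $c/((1-\delta)c_\delta)$, which is at least one and tends to one as $\delta\to0$. Choose $\delta$ small, then $M$ large, then $n$ large. This gives a step function $\bar w\ge\delta$ satisfying (4) with $\varepsilon/2$.

The functions $t\mapsto\inf_{t'}\{\bar w(t')+\lambda|t-t'|\}$ are Lipschitz and lie between $\delta$ and $\bar w$. They converge to $\bar w$ almost everywhere as $\lambda\to\infty$. By dominated convergence, one of them satisfies (4). □

## D LIMITATIONS

The results on acceptance length assume i.i.d. contexts and a known cap. Only the losslessness of the construction holds for arbitrary targets. The asymptotics do not give numerical predictions for trees of a few dozen nodes, and we report no experiments. The budget counts target-evaluated nodes, and we have not optimized drafting or verification work. Attaining the sharp constant also requires the calibrated draft and the conditional laws $\mu_W$.
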